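# A Short Proof of Controllability for Neuron Ensembles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A population of oscillating neurons can often be stimulated only through one signal shared by all of its members. Li, Dasanayake, and Ruths showed that finitely many uncoupled Theta neurons with distinct positive baseline currents are nevertheless controllable, with phases taken modulo $2\pi$. Their proof combines iterated Lie brackets, Chow's theorem, and recurrence of the free motion. In this article, we prove the theorem with one explicit feedback law, one elementary integral estimate, and Brouwer's fixed point theorem. The argument also shows that every transfer can be completed in any prescribed time $T$ above an explicit threshold, by a control of amplitude $O(1/T)$. It applies equally to SNIPER and Sinusoidal phase models with distinct positive frequencies and nonzero input gains.**

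## I. Introduction

Rhythmic activity in neural, chemical, and engineered systems is often produced by many oscillators that cannot be addressed individually. A stimulating electrode, for example, delivers its current to an entire population of cells. It is therefore natural to ask whether a common input can place every oscillator at a phase of our choosing. Phase models, which retain one angle for each oscillator, provide a standard setting for this question [1], [2].

Li, Dasanayake, and Ruths [3, Theorem 2] answered it affirmatively for finite ensembles of uncoupled Theta neurons with distinct positive baseline currents. They compute the iterated Lie brackets of the drift with the control field and verify a rank condition. They then invoke Chow's theorem in Brockett's form for periodic drifts [4], with an appeal to recurrence when the periods are incommensurate. The general principle behind this last step is Bonnard's theorem for Poisson stable drifts [5]. Controllability of more general oscillator ensembles is studied in [6]. Criteria that avoid brackets have been obtained by Bombrun and Pomet [7] and by Caillau, Dell'Elce, Herasimenka, and Pomet [8]. Their global results assume a single fast angle or a drift with periodic orbits, which excludes incommensurate frequencies. They first establish a local result by an inverse or open mapping theorem, and then use connectedness.

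A second line of work uses weak resonant inputs and averaging. It includes synchronization engineering by global feedback [9], phase-selective entrainment of heterogeneous oscillators [10], and the selective excitation of quantum systems [11]. We borrow from this work the principle that a weak signal acts, on average, only on the components with which it resonates. The use of a fixed point or degree argument to obtain exact controllability is also well established; see the survey [12] and, for quantum systems, [13].

In this paper, we combine these two ideas into a direct proof of the theorem of [3], which to our knowledge has not been proved in this way before. We feed back a weighted sum of the cosines of the phases. Each weight then shifts the final phase of its own neuron, up to a small error, and Brouwer's theorem selects weights that cancel the error exactly. No brackets, rank condition, recurrence, or local controllability result are needed, and commensurate and incommensurate frequencies are treated alike. In Section II, we introduce the models and give the complete proof. In Section III, we record its consequences for bounded and piecewise constant controls.

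## II. Steering of Neuron Oscillators

### A. Phase Models

We consider $n$ uncoupled oscillators driven by a scalar input,

$$
\dot\theta_i=f_i(\theta_i)+Z_i(\theta_i)\,u(t),\qquad i=1,\dots,n, \tag{1}
$$

where the baseline dynamics $f_i$ and the phase response curve (PRC) $Z_i$ are smooth and $2\pi$-periodic. The state $\Theta=(\theta_1,\dots,\theta_n)'$ is a point of the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. The ensemble is *controllable* if, for all $\Theta_0,\Theta_d\in\mathbb T^n$, some bounded measurable control steers $\Theta_0$ to $\Theta_d$ in finite time.

The three models considered in [3] can all be written in the form

$$
\dot\phi_i=\omega_i+z_i(c-\cos\phi_i)\,u(t),\qquad i=1,\dots,n, \tag{2}
$$

where $c\in\{0,1\}$, the gains $z_i$ are nonzero, and the frequencies $\omega_i$ are positive and distinct. We write $\Phi=(\phi_1,\dots,\phi_n)'$ and $\omega=(\omega_1,\dots,\omega_n)'$. Let $\gamma>0$ be the smallest distance between two of the numbers $0,\omega_1,\dots,\omega_n$, and put

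$$
A=8\sum_{j=1}^n\frac1{|z_j|},\qquad K=A\max_i|z_i|,\qquad T_*=\frac{10K^2}{\gamma}. \tag{3}
$$

Note that $K\ge 8$.

### B. Controllability of the Ensembles

We begin with (2), regarded as a system on $\mathbb R^n$. The following theorem says that a weak input can displace the endpoint of the free motion by up to half a cycle in each coordinate independently.

**Theorem 1.** *Consider (2), with $c\in\{0,1\}$, nonzero $z_i$, and distinct positive $\omega_i$. For every $T\ge T_*$, $\Phi_0\in\mathbb R^n$, and $d\in[-\pi,\pi]^n$, there is a smooth control with $|u(t)|\le A/T$ that steers $\Phi(0)=\Phi_0$ to $\Phi(T)=\Phi_0+T\omega+d$.*

*Proof.* For $p$ in the cube $Q=[-4,4]^n$, apply the feedback

$$
u=-\frac2T\sum_{j=1}^n\frac{p_j}{z_j}\cos\phi_j . \tag{4}
$$

The closed-loop vector field is smooth and bounded, so the solution starting at $\Phi_0$ exists on $[0,T]$ and depends continuously on $p$. By (3), we have $|u|\le A/T$, and hence $|\dot\phi_i-\omega_i|\le 2K/T$. Substituting (4) into (2) gives

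$$
\dot\phi_i=\omega_i+\frac1T\sum_{j=1}^n\frac{z_ip_j}{z_j}\Big[\cos(\phi_i-\phi_j)+\cos(\phi_i+\phi_j)-2c\cos\phi_j\Big]. \tag{5}
$$

The term $\cos(\phi_i-\phi_j)$ with $j=i$ equals $1$ and contributes exactly $p_i/T$. Every other cosine in (5) has an argument $\psi$ satisfying $|\dot\psi-\nu|\le 4K/T$, where $\nu$ is $\omega_i-\omega_j$ with $j\neq i$, or $\omega_i+\omega_j$, or $\omega_j$. In each case $|\nu|\ge\gamma$, so

$$
\left|\int_0^T\cos\psi\,dt\right|
=\frac1{|\nu|}\left|\,\Big[\sin\psi\Big]_0^T-\int_0^T(\dot\psi-\nu)\cos\psi\,dt\,\right|
\le\frac{2+4K}{\gamma}. \tag{6}
$$

Integrating (5) therefore yields

$$
\Phi(T)=\Phi_0+T\omega+p+e(p), \tag{7}
$$

where the error $e:Q\to\mathbb R^n$ is continuous. Since $\sum_j|z_ip_j/z_j|\le K/2$, and the coefficients in each bracket of (5) have absolute sum at most $4$,

$$
|e_i(p)|\le\frac1T\cdot\frac K2\cdot4\cdot\frac{2+4K}{\gamma}\le\frac{8.5\,K^2}{\gamma T}\le0.85<4-\pi . \tag{8}
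$$

Thus $p\mapsto d-e(p)$ maps $Q$ continuously into itself. By Brouwer's theorem (Appendix A), there is a $p\in Q$ with $p+e(p)=d$. By (7), the input (4), read as a function of time along the corresponding trajectory, is the required control. $\square$

Every point of $\mathbb T^n$ has a representative in the cube $\Phi_0+T\omega+[-\pi,\pi]^n$. Hence (2) is controllable, and it only remains to put each neuron model in this form.

#### 1) Theta Neuron Model

An ensemble of Theta neurons with baseline currents $I_i>0$ obeys

$$
\dot\theta_i=(1+I_i)+(1-I_i)\cos\theta_i+(1-\cos\theta_i)\,u(t),\qquad i=1,\dots,n, \tag{9}
$$

and its natural frequencies are $\omega_i=2\sqrt{I_i}$. The first assertion below is Theorem 2 of [3].

**Theorem 2.** *If $I_1,\dots,I_n$ are positive and distinct, then (9) is controllable on $\mathbb T^n$. More precisely, let $S=\sum_j\omega_j$ and $\omega_{\min}=\min_j\omega_j$. For all $\Theta_0,\Theta_d\in\mathbb T^n$ and every*

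$$
T\ge\frac{640\,S^2}{\gamma\,\omega_{\min}^2},
$$

*there is a smooth control with $|u(t)|\le4S/T$ that steers $\Theta(0)=\Theta_0$ to $\Theta(T)=\Theta_d$.*

*Proof.* We use the standard change of phase that makes the free rotation uniform, which also appears in [3]. The drift of the $i$th neuron is

$$
f_i(\theta_i)=2\cos^2(\theta_i/2)+2I_i\sin^2(\theta_i/2)>0 .
$$

The relation $\tan(\phi_i/2)=\sqrt{I_i}\,\tan(\theta_i/2)$ defines a diffeomorphism $\theta_i\mapsto\phi_i$ of the circle, for which

$$
\frac{d\phi_i}{d\theta_i}=\frac{\omega_i}{f_i(\theta_i)},\qquad
1-\cos\phi_i=\frac{2I_i(1-\cos\theta_i)}{f_i(\theta_i)} .
$$

Consequently,

$$
\dot\phi_i=\omega_i+\frac{\omega_i}{2I_i}(1-\cos\phi_i)\,u=\omega_i+\frac2{\omega_i}(1-\cos\phi_i)\,u .
$$

This is (2) with $c=1$ and $z_i=2/\omega_i$. Then (3) gives $A=4S$ and $K=8S/\omega_{\min}$, and Theorem 1 applies. $\square$

**Remark 1.** Theorem 2 makes explicit two conventions of [3], neither of which can be dropped. First, the currents must be distinct, as is assumed at the start of the proof in [3]. Two neurons with equal currents and equal initial phases coincide for all time. Second, although [3] writes the state as a vector in $\mathbb R^n$, its entries must be read modulo $2\pi$, as the periodicity argument given there requires. On $\mathbb R^n$ the statement would be false: $\dot\theta_i=2$ at $\theta_i=0$ whatever the input, so a phase starting at $0$ never becomes negative.

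#### 2) SNIPER PRC

The SNIPER ensemble $\dot\theta_i=\omega_i+z_i(1-\cos\theta_i)u$ is (2) with $c=1$. By Theorem 1, it is controllable whenever the $\omega_i$ are positive and distinct and the $z_i$ are nonzero.

#### 3) Sinusoidal PRC

The Sinusoidal ensemble $\dot\theta_i=\omega_i+z_i\sin\theta_i\,u$ becomes (2) with $c=0$ under the shift $\phi_i=\theta_i+\pi/2$. It is therefore controllable under the same conditions.

## III. Bounded Control of Neuron Ensembles

Stimuli used in practice have limited amplitude, and they are often held constant between sampling times. The construction above accommodates both restrictions.

**Proposition 1.** *Consider any of the three ensembles of Section II-B, with distinct positive frequencies and nonzero gains, and let $M>0$. For every $T\ge\max\{T_*,A/M\}$, any point of $\mathbb T^n$ can be steered to any other in time $T$ by a control with $|u(t)|\le M$. This control may be chosen to be smooth or to be piecewise constant.*

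*Proof.* The smooth case follows from Theorem 1, since $A/T\le M$. For the piecewise constant case, see Appendix B. $\square$

**Remark 2.** The amplitude $A/T$ has the best possible order in $T$. Choose $i$ with $|z_i|$ minimal, and a target whose $i$th phase in (2) is antipodal to $\phi_i(0)+\omega_iT$. Any control that reaches this target in time $T$ satisfies $\pi\le2|z_i|\int_0^T|u|\,dt$. Since $A\le8n/|z_i|$, it follows that

$$
\sup_t|u(t)|\ge\frac{\pi}{2|z_i|T}\ge\frac{\pi}{16n}\cdot\frac AT .
$$

We make no claim that the threshold $T_*$ is sharp.

## IV. Conclusion

We have given a short proof that a finite ensemble of uncoupled Theta, SNIPER, or Sinusoidal neurons, with distinct positive frequencies and nonzero gains, is controllable on the torus. Distinctness of the frequencies is used only in (6), where it makes the cross terms in (5) oscillate. The map from the feedback weights to the final phase shifts is then uniformly close to the identity on a cube, and so it attains every required shift. The proof also supplies explicit time and amplitude bounds, and it reduces the search for a steering control to the $n$ equations $p+e(p)=d$.

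## Appendix A: Brouwer's Theorem

Apart from calculus and the basic existence, uniqueness, and continuity properties of ordinary differential equations, the only result used in this paper is the following; see, e.g., [14].

**Theorem 3 (Brouwer).** *Every continuous map of a closed cube in $\mathbb R^n$ into itself has a fixed point.*

## Appendix B: Piecewise Constant Controls

It suffices to prove Theorem 1 with a piecewise constant control. Let $u_p(t)$ denote the input (4) along the closed-loop trajectory with parameter $p$. It is continuous, and hence uniformly continuous, on $[0,T]\times Q$. For a positive integer $N$, define

$$
u_p^N(t)=u_p(kT/N),\qquad kT/N\le t<(k+1)T/N,\quad k=0,\dots,N-1 .
$$

These controls are bounded by $A/T$ and depend continuously on $p$ in the supremum norm. As $N\to\infty$, they converge to $u_p$ uniformly in $t$ and $p$.

Suppose that two controls are bounded by $A/T$ and differ by at most $\delta$. By Gronwall's inequality, the corresponding solutions of (2) starting at $\Phi_0$ differ at time $T$ by at most $2\delta T\exp(K)\max_i|z_i|$ in each coordinate. The endpoint produced by $u_p^N$ therefore has the form

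$$
\Phi_0+T\omega+p+e^N(p),
$$

where $e^N$ is continuous and $e^N\to e$ uniformly on $Q$. Because the last inequality in (8) is strict, $p\mapsto d-e^N(p)$ maps $Q$ into itself for large $N$. A fixed point $p$ of this map gives a piecewise constant control $u_p^N$ that reaches $\Phi_0+T\omega+d$ exactly. $\square$

## References

[1] B. Ermentrout, "Type I membranes, phase resetting curves, and synchrony," *Neural Computation*, vol. 8, no. 5, pp. 979–1001, 1996.

[2] E. Brown, J. Moehlis, and P. Holmes, "On the phase reduction and response dynamics of neural oscillator populations," *Neural Computation*, vol. 16, no. 4, pp. 673–715, 2004.

[3] J.-S. Li, I. Dasanayake, and J. Ruths, "Control and synchronization of neuron ensembles," arXiv:1111.6306, 2011.

[4] R. Brockett, "Nonlinear systems and differential geometry," *Proceedings of the IEEE*, vol. 64, no. 1, pp. 61–72, 1976.

[5] B. Bonnard, "Contrôlabilité des systèmes non linéaires," *C. R. Acad. Sci. Paris Sér. I Math.*, vol. 292, pp. 535–537, 1981.

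[6] W. Bomela, B. Singhal, and J.-S. Li, "Engineering spatiotemporal patterns: Information encoding, processing, and controllability in oscillator ensembles," *Biomedical Physics & Engineering Express*, vol. 9, 2023.

[7] A. Bombrun and J.-B. Pomet, "The averaged control system of fast oscillating control systems," arXiv:1112.0983, 2011.

[8] J.-B. Caillau, L. Dell'Elce, A. Herasimenka, and J.-B. Pomet, "On the controllability of nonlinear systems with a periodic drift," arXiv:2403.04718, 2024.

[9] H. Kori, C. G. Rusin, I. Z. Kiss, and J. L. Hudson, "Synchronization engineering: Theoretical framework and application to dynamical clustering," arXiv:0806.0705, 2008.

[10] A. Zlotnik, R. Nagao, I. Z. Kiss, and J.-S. Li, "Phase-selective entrainment of nonlinear oscillator ensembles," *Nature Communications*, vol. 7, art. 10788, 2016.

[11] T. Chambrion, "Periodic excitations of bilinear quantum systems," arXiv:1103.1130, 2011.

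[12] K. Balachandran and J. P. Dauer, "Controllability of nonlinear systems via fixed-point theorems," *Journal of Optimization Theory and Applications*, vol. 53, no. 3, pp. 345–352, 1987.

[13] T. Chambrion, N. Boussaïd, and M. Caponigro, "On the controllability in projections for linear quantum systems," arXiv:2404.08290, 2024.

[14] J. Milnor, *Topology from the Differentiable Viewpoint*. Charlottesville, VA: University Press of Virginia, 1965.
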